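\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\B}{\mathsf{B}}
\newcommand{\php}{\mathsf{PHP}}
\newcommand{\size}{\mathsf{size}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Exponential Lower Bound on\\
OBDD Refutations for Pigeonhole Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tveretina, Sinz and Zantema proved that, for every variable order, an OBDD
refutation of the pigeonhole formula with $n$ holes that uses only conjunction
has size $\Omega(1.025^n)$. They later raised this to $\Omega(1.14^n)$. We give
a short, self-contained proof, which cuts the order at the median of the
diagonal variables and exchanges pigeons in pairs. It yields an intermediate
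OBDD of size $\Omega(1.189^n)$. The same bound holds if the order may be changed
between conjunctions.
\end{abstract}

\section{Introduction}

The pigeonhole formula $\php_n$ makes the false claim that $n+1$ pigeons fit
into $n$ holes without sharing. Since the work of Cook and Reckhow \cite{CR} it
has been a standard test for propositional proof systems, and Haken \cite{H}
showed that it is exponentially hard for resolution.

Ordered Binary Decision Diagrams (OBDDs) \cite{B} offer another way to refute a
formula: represent its clauses by OBDDs and take conjunctions until the constant
false appears. In the framework of Atserias, Kolaitis and Vardi \cite{AKV}, this
is the system with the rules \emph{axiom} and \emph{join}. If existential
quantification is added, then $\php_n$ has refutations of polynomial size
\cite{CZ}.

For axiom and join alone, Groote and Zantema \cite{GZ} proved an exponential
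lower bound for one particular schedule of conjunctions. Tveretina, Sinz and
Zantema \cite{TSZ1} proved the bound $\Omega(1.025^n)$ for all schedules and all
variable orders, and improved it to $\Omega(1.14^n)$ in \cite{TSZ2}. The proof
in \cite{TSZ1} splits the matrix of variables in half, applies a lemma on
two-colored matrices, and then needs one construction for rows and another for
columns. Itsykson, Knop, Romashchenko and Sokolov \cite{IKRS} obtained
$2^{\Omega(n)}$ even when the order may change. In outline, they restrict the
two premises of the last join so that their conjunction becomes a satisfiable
pigeonhole formula, and prove separately that this formula needs large
OBDDs.\footnote{This outline of \cite{IKRS} is from memory. No proof below
depends on it.}

In this paper we show that every refutation of $\php_n$ by axiom and join,
$n\geq 4$, contains an OBDD with at least $2^{(n-1)/4}-2$ nodes. The proof needs
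no matrix lemma, no reduction to a second formula and no product of OBDDs. We
halve only the \emph{diagonal} of the matrix, and pair each diagonal variable
before the cut with one after it. Every pair at once supplies a clause that
crosses the cut, and rows and columns are handled together.

Several ingredients are borrowed. Choosing an OBDD that contains many, but not
all, of some clauses crossing a cut is the strategy of \cite{TSZ1}.
Lemma~\ref{fool} is the standard fooling set argument (compare \cite{SW}), and
Lemma~\ref{one} uses critical assignments in the style of \cite{H}. Disjoint
$2\times2$ blocks with one spare pigeon occur in a lower bound of Mengel
\cite{M} for bucket elimination with specific orders. The use of the last join
in Theorem~\ref{reorder} comes from \cite{IKRS}. Our contribution is the
diagonal cut and the resulting choice of clauses.

Section~\ref{prel} fixes the notation, Section~\ref{main} contains the lower
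bound, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prel}

We identify a CNF with its set of clauses, so that the conjunction of two CNFs
is their union.

\subsection{Ordered Binary Decision Diagrams}

Let $\prec$ be a total order on the variables. An OBDD is a rooted acyclic graph
with terminals $0$ and $1$. Each internal node is labeled by a variable and has
one outgoing edge for each value of that variable, and labels increase along
every path. An assignment determines a path from the root, and the terminal it
reaches is the value computed. We write $\B(\varphi,\prec)$ for the reduced OBDD
of $\varphi$. Its \emph{size} is its number of internal nodes.

\begin{definition}[OBDD refutation]\label{def}
An OBDD refutation of a CNF $\Phi$ with respect to $\prec$ is a sequence
$\B(\varphi_1,\prec),\dots,\B(\varphi_l,\prec)$ in which $\varphi_l$ is
unsatisfiable and each $\varphi_r$ is either
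\begin{itemize}
\item (Axiom) a single clause of $\Phi$, or
\item (Join) $\varphi_s\wedge\varphi_t$ for some $s,t<r$.
\end{itemize}
Its size is the sum of the sizes of its OBDDs.
\end{definition}

In particular, every $\varphi_r$ is a subset of $\Phi$.

A \emph{cut} divides the variables into an initial segment of $\prec$, called
\emph{early}, and the rest, called \emph{late}. Given a cut, $\alpha*\beta$
denotes the assignment that agrees with $\alpha$ on the early variables and with
$\beta$ on the late ones.

\begin{lemma}\label{fool}
Fix a cut. Let $A$ be a set of assignments satisfying $\varphi$ such that, for
all distinct $\alpha,\beta\in A$, at least one of $\alpha*\beta$ and
$\beta*\alpha$ falsifies $\varphi$. Then
$\size(\B(\varphi,\prec))\geq |A|-2$.
\end{lemma}

\begin{proof}
Let $v(\alpha)$ be the first node on the path of $\alpha$ that is a terminal or
has a late label. If $v(\alpha)=v(\beta)$, then $\alpha*\beta$ follows $\alpha$
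to this node and then follows $\beta$ to the terminal $1$. Likewise
$\beta*\alpha$ reaches $1$. Hence $v$ is injective on $A$, and at most two of
its values are terminals.
\end{proof}

\subsection{The pigeonhole formula}

For $1\leq p\leq n+1$ and $1\leq h\leq n$, the variable $P_{ph}$ says that
pigeon $p$ sits in hole $h$. The formula $\php_n$ consists of the
\emph{positive} clauses $P_{p1}\vee\dots\vee P_{pn}$, one for each pigeon $p$,
and the \emph{negative} clauses $\neg P_{ph}\vee\neg P_{qh}$, one for each hole
$h$ and each pair of pigeons $p<q$.

We describe an assignment by saying where the pigeons sit, all other variables
being $0$. A pigeon $p\leq n$ is \emph{at home} if it sits in hole $p$ only, and
no other pigeon sits there.

\section{The main result}\label{main}

Let $n\geq4$ and let $\prec$ be any order. Renumbering the first $n$ pigeons and
the holes by one and the same permutation leaves $\php_n$ unchanged, so we may
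assume that
\[ P_{11}\prec P_{22}\prec\dots\prec P_{nn}. \]
Put $m=\lfloor n/2\rfloor$ and cut the order just after $P_{mm}$. For
$1\leq i\leq m$ write $i'=i+m$. Then $P_{ii}$ is early and $P_{i'i'}$ is late.
So the cut separates $P_{ii'}$ either from $P_{ii}$, which is in its row, or
from $P_{i'i'}$, which is in its column. Accordingly we define
\[
C_i=\begin{cases}
P_{i1}\vee\dots\vee P_{in} & \text{if $P_{ii'}$ is late,}\\
\neg P_{ii'}\vee\neg P_{i'i'} & \text{if $P_{ii'}$ is early.}
\end{cases}
\]
These are $m$ distinct clauses of $\php_n$. The first lemma shows that a
refutation needs all of them. The second shows that, as long as its two pigeons
can stay at home, each of them doubles the number of nodes required.

\begin{lemma}\label{one}
For each $j\leq m$ there is an assignment that falsifies no clause of $\php_n$
except $C_j$, and in which all pigeons other than $j$, $j'$ and $n+1$ are at
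home.
\end{lemma}

\begin{proof}
Put pigeon $n+1$ in hole $j$, and put every pigeon $p\leq n$ with $p\neq j$ in
hole $p$. If $C_j$ is positive, give pigeon $j$ no hole. If $C_j$ is negative,
put pigeon $j$ in hole $j'$.
\end{proof}

\begin{lemma}\label{swap}
Let $\varphi\subseteq\php_n$ and $I\subseteq\{1,\dots,m\}$. Suppose that
$\varphi$ contains $C_i$ for all $i\in I$, and is satisfied by an assignment
$\alpha$ in which pigeons $i$ and $i'$ are at home for all $i\in I$. Then
$\size(\B(\varphi,\prec))\geq 2^{|I|}-2$.
\end{lemma}

\begin{proof}
For $S\subseteq I$, obtain $\alpha_S$ from $\alpha$ by letting pigeons $i$ and
$i'$ exchange holes for every $i\in S$. These pigeons still have a hole each to
themselves and no other pigeon is affected, so $\alpha_S$ satisfies $\varphi$.

Let $S,T\subseteq I$ be distinct, say $i\in S\setminus T$. We claim that
$\alpha_S*\alpha_T$ falsifies $C_i$.
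\begin{itemize}
\item Suppose $P_{ii'}$ is late. The only variable of $C_i$ true in $\alpha_S$
is the late $P_{ii'}$, and the only one true in $\alpha_T$ is the early
$P_{ii}$. So none is true in $\alpha_S*\alpha_T$.
\item Suppose $P_{ii'}$ is early. Then $\alpha_S*\alpha_T$ takes $P_{ii'}=1$
from $\alpha_S$ and $P_{i'i'}=1$ from $\alpha_T$.
\end{itemize}
As $C_i\in\varphi$, Lemma~\ref{fool} applies to the $2^{|I|}$ assignments
$\alpha_S$.
\end{proof}

\begin{theorem}\label{thm}
For $n\geq4$ and every order $\prec$, each OBDD refutation of $\php_n$ contains
an OBDD of size at least $2^{(n-1)/4}-2$. In particular its size is
$\Omega(1.189^n)$, and hence $\Omega(1.025^n)$.
\end{theorem}

\begin{proof}
The last formula of the refutation is unsatisfiable, so by Lemma~\ref{one} it
contains all of $C_1,\dots,C_m$. Take the first formula that contains them all.
Since $m\geq2$, it is a join. One of its two premises, $\varphi$, contains at
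least half of these clauses but misses some $C_j$.

Let $I=\{i\mid C_i\in\varphi\}$. The assignment of Lemma~\ref{one} satisfies
$\varphi$, and has pigeons $i$ and $i'$ at home for every $i\in I$. By
Lemma~\ref{swap},
\[ \size(\B(\varphi,\prec))\geq 2^{m/2}-2\geq 2^{(n-1)/4}-2. \]
Finally, $2^{1/4}>1.189$.
\end{proof}

This completes the proof of the theorem of \cite{TSZ1}. A few more lines cover
the stronger system of \cite{IKRS}. In a refutation \emph{with reordering}, each
OBDD has its own order, the two premises and the result of a join must share
their order, and an earlier formula may be repeated with a new order.

\begin{theorem}\label{reorder}
For $n\geq4$, each refutation of $\php_n$ by axiom, join and reordering contains
an OBDD of size at least $2^{(n-13)/4}-2=\Omega(1.189^n)$.
\end{theorem}

\begin{proof}
The first unsatisfiable formula is a join of two satisfiable premises with a
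common order $\prec$. Renumber and define $C_1,\dots,C_m$ for this order. By
Lemma~\ref{one}, one premise $\varphi$ contains at least half of these clauses.
Being satisfiable, $\varphi$ misses some clause $D$ of $\php_n$.

If $D$ is the positive clause of pigeon $a$, let $Q=\{a,n+1\}$ and give $a$ no
hole. If $D$ is $\neg P_{ah}\vee\neg P_{bh}$, let $Q=\{a,b,h,n+1\}$ and put $a$
and $b$ in hole $h$. In either case the remaining pigeons in $Q$ are exactly as
many as the free holes in $Q\setminus\{n+1\}$. Match them bijectively, and keep
all pigeons outside $Q$ at home. This assignment falsifies only $D$, so it
satisfies $\varphi$.

At most three pairs $\{i,i'\}$ meet $Q$. So Lemma~\ref{swap} applies to
$I=\{i\mid C_i\in\varphi \text{ and } i,i'\notin Q\}$, and
$|I|\geq m/2-3\geq(n-13)/4$.
\end{proof}

\section{Conclusions}\label{concl}

The exponential lower bound for refutations of $\php_n$ by axiom and join rests
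on $\lfloor n/2\rfloor$ clauses, which can be read off from the variable order.
A refutation must collect all of them, and just before it does so, one of its
OBDDs has to remember for at least half of them whether two pigeons have been
exchanged. The resulting base $2^{1/4}$ exceeds those of \cite{TSZ1,TSZ2}; we do
not claim that it is optimal. The argument needs every OBDD to represent a set
of original clauses. Existential quantification destroys this property, in
agreement with the polynomial upper bound of \cite{CZ}.

\end{document}
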